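# Sharp regularization thresholds for the global convergence of quasi-Newton methods on nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized quasi-Newton method takes its direction from $(B_k+\mu_kI)d=-g_k$ and leaves the update of $B_k$ unchanged. For two families of rules, we determine how small $\mu_k$ may be if $\liminf\|g_k\|=0$ is to hold for all Wolfe stepsizes, on all functions with a bounded level set and a Lipschitz gradient. For BFGS with $\mu_k=\epsilon_k\|g_k\|^\beta$, where $\beta\ge0$ and $\epsilon_k$ is nonincreasing, the exact condition is $\sum\epsilon_k=\infty$. Every other member of the convex Broyden class, including DFP, needs a shift almost proportional to $\|B_k\|$. If large matrices are shifted by $\omega(\|B_k\|)\|B_k\|$, with $\omega$ positive, continuous and nonincreasing, and the others by $\epsilon\|g_k\|^\beta$, the exact condition is $\int_1^\infty\sqrt{\omega(T)}\,dT/T=\infty$. Necessity is shown on smooth least squares problems in two variables, with suitably chosen initial data and strong Wolfe steps. We also prove that, under a curvature test, regularized factorized BFGS methods converge with ordinary backtracking and no safeguard on $\|B_k\|$.

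**Mathematical subject classification:** 90C53, 65K05.

**Key words:** regularized quasi-Newton method, Broyden class, nonlinear least squares, global convergence.

## 1 Introduction

This paper asks how much regularization a quasi-Newton method needs in order to converge on the possibly nonconvex problem

$$\min f(x),\quad x\in R^n.\tag{1.1}$$

An important case is nonlinear least squares, where $f=\frac12\|r\|^2$. We write $g=\nabla f$ and $g_k=g(x_k)$, and use the Euclidean norm for vectors and the Frobenius norm for matrices.

For convex problems, Powell [14] proved global convergence of the BFGS method with Wolfe steps. Byrd, Nocedal and Yuan [2] extended this to the convex Broyden class without its endpoint DFP. Liu et al. [11] recently showed that DFP can fail even on strongly convex functions. Without convexity BFGS can fail too [3, 4, 13, 15], and Diao [5] gave examples, with unbounded level sets, for all Wolfe constants.

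One remedy is to modify or skip updates, as Li and Fukushima do [9, 10]. Another is to keep the update and add $\mu_kI$ to $B_k$ only when the direction is computed. Liu [12], as reported in [21], obtained a convergent BFGS method of this kind with Wolfe steps. Zhou and Zhang [21] treated factorized, BFGS and DFP updates, using an extrapolating Armijo search and the rule

$$\mu_k=\begin{cases}\omega(\|B_k\|)\,\|B_k\|&\text{if }\|B_k\|>\max(M,1/\|g_k\|),\\ \epsilon\|g_k\|^\beta&\text{otherwise,}\end{cases}\tag{1.2}$$

where $M,\epsilon>0$, $\beta\ge0$, and $\omega$ is a positive constant. The first branch is a safeguard that bounds the condition number of $B_k+\mu_kI$, so their proof never uses the update formula. Later work adjusts the shift adaptively in place of a line search [8], or assumes bounds on the matrices or their growth [6, 17].

It is natural to ask whether the actual updates need this safeguard, and how far each branch of (1.2) can be weakened. We have not found this question in the literature. To answer it, we let $\omega:[0,\infty)\to(0,\infty)$ be any continuous nonincreasing function. We also consider the rule without a safeguard,

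$$\mu_k=\epsilon_k\|g_k\|^\beta,\qquad \epsilon_0\ge\epsilon_1\ge\dots\ge0.\tag{1.3}$$

Call a rule *globally convergent* if $\liminf\|g_k\|=0$ for every infinite run with Wolfe steps, whenever the level set is bounded and $g$ is Lipschitz on it. For all Wolfe constants we prove the following.

* For BFGS, (1.3) is globally convergent if and only if $\sum\epsilon_k=\infty$. Thus $\mu_k=\|g_k\|/(k+1)$ is enough.
* For every other fixed member of the convex Broyden class, (1.3) is never globally convergent, and (1.2) is globally convergent if and only if

$$\int_1^\infty\frac{\sqrt{\omega(T)}}{T}\,dT=\infty.\tag{1.4}$$

In particular, for DFP the safeguard $\|B_k\|/\log^a(2+\|B_k\|)$, $a\ge0$, works exactly when $a\le2$. DFP is the exceptional member of the class in the convex theory, but here the exceptional member is BFGS. Our counterexamples choose $x_0$, $B_0$ and the stepsizes, so they concern the Wolfe conditions and not any particular line search routine.

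Section 2 states the algorithm and proves that the conditions are sufficient. Section 3 proves that they are necessary. Section 4 treats factorized methods for least squares problems.

## 2 Algorithm and global convergence

**Algorithm 2.1** (Regularized Broyden method)

**Step 1.** Choose $x_0\in R^n$, a symmetric positive definite $B_0$, constants $0<c_1<c_2<1$ and $\phi\in[0,1]$. Set $k:=0$.

**Step 2.** Stop if $g_k=0$. Otherwise choose $\mu_k\ge0$ and solve

$$(B_k+\mu_kI)d_k=-g_k.\tag{2.1}$$

**Step 3.** Take any $\alpha_k>0$ for which $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.\tag{2.2}$$

**Step 4.** With $s=s_k$ and $y=y_k=g_{k+1}-g_k$, put

$$B_{k+1}=(1-\phi)\Big(B_k-\frac{B_kss^TB_k}{s^TB_ks}\Big)+\phi\Big(I-\frac{ys^T}{s^Ty}\Big)B_k\Big(I-\frac{sy^T}{s^Ty}\Big)+\frac{yy^T}{s^Ty}.\tag{2.3}$$

Increase $k$ by one and return to Step 2.

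**Remark 2.1.** The values $\phi=0$ and $\phi=1$ give BFGS and DFP. Since (2.2) implies $s_k^Ty_k>0$, every $B_k$ is positive definite. The DFP update exceeds the BFGS update by a positive semidefinite matrix, so the trace of (2.3) is largest at $\phi=1$.

We consider infinite runs under the following assumption.

**Assumption A.**

(I) $f\in C^1(R^n)$, and $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(II) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

Then $\{g_k\}$ and $\{y_k\}$ are bounded. Below, $C$ denotes positive constants independent of the iteration index. Put

$$\Delta_k=-g_k^Ts_k,\qquad\cos\theta_k=\frac{\Delta_k}{\|g_k\|\|s_k\|},\qquad b_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad\eta=1-c_2.$$

From (2.1) and (2.2),

$$\sum_k\Delta_k<\infty,\qquad s_k^Ty_k\ge\eta\Delta_k,\qquad s_k^T(B_k+\mu_kI)s_k=\alpha_k\Delta_k.\tag{2.4}$$

Writing $H=B_k+\mu_kI$, we also have

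$$\cos^2\theta_k=\frac{d_k^THd_k}{\|d_k\|^2}\cdot\frac{d_k^THd_k}{\|Hd_k\|^2}\ge\frac{\mu_k}{\mu_k+\|B_k\|}.\tag{2.5}$$

**Lemma 2.1.** *Suppose that Assumption A holds and $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\cos\theta_k\to0$, and for all large $k$,*

$$b_k\ge\frac{\varepsilon^2\alpha_k}{4\Delta_k}.\tag{2.6}$$

**Proof.** Since $\eta\Delta_k\le s_k^Ty_k\le L\|s_k\|^2$, we have $\cos^2\theta_k\le L\Delta_k/(\eta\varepsilon^2)\to0$. Next, $\mu_k\|d_k\|^2\le-g_k^Td_k$ gives $\mu_k\|d_k\|\le\|g_k\|\cos\theta_k$. Hence $\|B_kd_k\|=\|g_k+\mu_kd_k\|\ge\varepsilon/2$ for large $k$. Together with $d_k^TB_kd_k\le\Delta_k/\alpha_k$, this gives (2.6). □

The next proof uses the trace and determinant technique of [1, 14]. Convexity is replaced by the observation that the negative term in the trace formula absorbs the positive one, up to a multiple of $\|(B_k+\mu_kI)^{-1}\|$.

**Theorem 2.2.** *Suppose that Assumption A holds and $\phi=0$. Let $\nu_k=\lambda_{\min}(B_k)+\mu_k$. If $\sum_k\min_{j\le k}\nu_j=\infty$, then $\liminf\|g_k\|=0$.*

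**Proof.** Assume that $\|g_k\|\ge\varepsilon>0$ for all $k$. Discarding finitely many iterations preserves the hypothesis, so we may assume (2.6) for all $k$. By (2.4), $\alpha_k\Delta_k\ge\nu_k\|s_k\|^2$. Hence

$$b_k\ge\frac{\varepsilon^2\nu_k}{4}\Big(\frac{\|s_k\|}{\Delta_k}\Big)^2.$$

Since $\|y_k\|$ is bounded and is at most $L\|s_k\|$,

$$\frac{\|y_k\|^2}{s_k^Ty_k}\le C\frac{\|s_k\|}{\Delta_k}\le C\sqrt{\frac{b_k}{\nu_k}}\le\frac{b_k}2+\frac C{\nu_k}.$$

Insert this in $\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-b_k+\|y_k\|^2/s_k^Ty_k$ and sum. With $\underline\nu_N=\min_{k<N}\nu_k\le\nu_0$, we obtain

$$\operatorname{tr}B_N+\frac12\sum_{k<N}b_k\le\frac{CN}{\underline\nu_N}.\tag{2.7}$$

On the other hand, (2.4) gives

$$\det B_{k+1}=\frac{s_k^Ty_k}{s_k^TB_ks_k}\det B_k\ge\frac\eta{\alpha_k}\det B_k.$$

Consider any $N$ with $\underline\nu_N\ge N^{-2}$. By (2.7), $\det B_N\le(CN^3)^n$, so

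$$\Big(\prod_{k<N}\alpha_k\Big)^{1/N}\ge\eta\Big(\frac{\det B_0}{(CN^3)^n}\Big)^{1/N}\ge\frac1C.$$

By (2.7), the arithmetic-geometric mean inequality and (2.6),

$$\frac C{\underline\nu_N}\ge\Big(\prod_{k<N}b_k\Big)^{1/N}\ge\frac1C\Big(\prod_{k<N}\Delta_k\Big)^{-1/N}.$$

Therefore, for every $N\ge1$,

$$\underline\nu_N\le N^{-2}+C(\Delta_0\cdots\Delta_{N-1})^{1/N}.$$

Carleman's inequality [7] states that $\sum_{N\ge1}(\Delta_0\cdots\Delta_{N-1})^{1/N}\le e\sum_k\Delta_k$ for nonnegative numbers $\Delta_k$. Thus $\sum\underline\nu_N<\infty$, a contradiction. □

**Corollary 2.3.** *Suppose that Assumption A holds and $\phi=0$. Then $\liminf\|g_k\|=0$ in each of the following cases:*

*(i) $\mu_k$ is given by (1.3) and $\sum\epsilon_k=\infty$;*

*(ii) $\mu_k=0$ for all $k$ and $\sum_k1/\max_{j\le k}\|B_j^{-1}\|=\infty$.*

**Proof.** In case (i), a bound $\|g_k\|\ge\varepsilon$ would give $\min_{j\le k}\nu_j\ge\varepsilon^\beta\epsilon_k$. In case (ii), $\nu_j\ge1/\|B_j^{-1}\|$. Apply Theorem 2.2. □

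Part (ii) concerns the classical BFGS method. It resembles Powell's series condition for trust region methods [16], with $B_j^{-1}$ in place of $B_j$.

For the rest of the Broyden class, we bound the growth of $B_k$ by the distance travelled. Summability of the steps was used for DFP on convex functions by Yuan [19].

**Theorem 2.4.** *Suppose that Assumption A holds, $\phi\in[0,1]$, and $\mu_k$ is given by (1.2). If (1.4) holds, then $\liminf\|g_k\|=0$.*

**Proof.** Assume that $\|g_k\|\ge\varepsilon>0$, and put $T_k=\operatorname{tr}B_k\ge\|B_k\|$. In either branch of (1.2), inequality (2.5) gives

$$\cos^2\theta_k\ge\omega(T_k)/C,\quad\text{and hence}\quad\|s_k\|\le C\Delta_k/\sqrt{\omega(T_k)}.\tag{2.8}$$

By Remark 2.1,

$$T_{k+1}-T_k\le\frac{2\|y_k\|\|B_ks_k\|}{s_k^Ty_k}+\frac{\|y_k\|^2s_k^TB_ks_k}{(s_k^Ty_k)^2}+\frac{\|y_k\|^2}{s_k^Ty_k}.$$

Here $\|B_ks_k\|\le\alpha_k\|g_k\|$ and $s_k^TB_ks_k\le\alpha_k\Delta_k$. For large $k$, (2.6) gives $\alpha_k/\Delta_k\le Cb_k\le CT_k$. Using (2.4) and (2.8), we get

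$$T_{k+1}-T_k\le C\|s_k\|\Big(T_k+\frac{\|s_k\|}{\Delta_k}\Big)\le\frac{C\Delta_k}{\Psi(T_k)},\qquad\frac1{\Psi(T)}:=\frac T{\sqrt{\omega(T)}}+\frac1{\omega(T)}.$$

Since $\Psi$ is positive and nonincreasing, $\int_{T_k}^{T_{k+1}}\Psi(T)\,dT\le C\Delta_k$. Hence $\int_{T_0}^{T_k}\Psi(T)\,dT$ is bounded above.

Now $\Psi(T)\ge\sqrt{\omega(T)}/T-T^{-2}$, so (1.4) forces $\{T_k\}$ to be bounded. Then (2.8) contradicts $\cos\theta_k\to0$. □

## 3 Sharpness of the conditions

Fix any $0<c_1<c_2<1$ and put $c=c_2/2$. We construct runs in $R^2$ that satisfy the strong Wolfe conditions, that is, (2.2) and $|g_{k+1}^Ts_k|\le c_2\Delta_k$.

As in the examples of Powell [15] and Dai [3], the iterates approach finitely many collinear points, and the gradients become normal to their line. Those examples decay geometrically, whereas we need arbitrarily slow decay. We obtain it by letting the search line turn slowly about the origin.

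### 3.1 The objective function

For a small $\delta\in(0,1/2)$, to be fixed later, let

$$(p_0,p_1,p_2,p_3,p_4)=(\delta,\,1,\,1-\delta^2,\,1+\delta,\,-\delta),\qquad h_i=p_{i+1}-p_i,\qquad\lambda_i=1/p_i.$$

Define the polynomials

$$W(p)=\prod_{i=0}^3(1-p^2/p_i^2),\qquad P(p)=\frac{1-W(p)^2}p.$$

For $x=(p,v)$, put

$$f=\tfrac12(r_1^2+r_2^2),\qquad r_1=1+vP(p)+\tau\big(vP(p)\big)\Phi(p),\qquad r_2=2W(p),\tag{3.1}$$

where $\Phi$ is an even polynomial and $\tau\in C^\infty(R)$ is bounded.

The function $f$ is even, so the reflection $x\mapsto-x$ maps runs to runs. On the set $\{f\le1\}$ we have $W^2\le1/2$, so $p$ is bounded and $P(p)$ is bounded away from zero. Since $vP(p)$ is bounded there too, this set is bounded. Thus Assumption A holds whenever $f(x_0)\le1$.

The function $\tau$ sets the speed of rotation.

**Lemma 3.1.** *Let $\{\epsilon_j\}$ be nonnegative, nonincreasing and summable. There is a bounded $\tau\in C^\infty(R)$, with $\tau(0)=\tau'(0)=0$ and $\tau(\vartheta)>0$ for small $\vartheta>0$, that has the following property. For each $K>0$ and each sufficiently small $\vartheta_0>0$, there are numbers $\underline t_j>0$ with $\epsilon_j/\underline t_j\to0$ such that every finite or infinite sequence with*

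$$0\le\vartheta_j-\vartheta_{j+1}\le K\tau(\vartheta_j)$$

*satisfies $\vartheta_j>0$ and $\tau(\vartheta_j)\ge\underline t_j$.*

**Proof.** Since $\sum2^i\epsilon_{2^i}<\infty$, there are summable numbers $a_i\ge(i+1)^{-2}$ with $2^i\epsilon_{2^i}/a_i\to0$. For $\sigma\ge1$ let

$$R(\sigma)=\sum_{i\ge0}\frac{a_i2^i}{\sigma+2^i},\qquad\psi(\sigma)=-R'(\sigma).$$

Both functions decrease to zero. If $2^i\le\sigma<2^{i+1}$, then $\psi(\sigma)\ge a_i2^{-i}/9$. Hence $\epsilon_j/\psi(j)\to0$ and $\sigma\psi(\sigma)\ge\frac19(1+\log_2\sigma)^{-2}$. Termwise estimates show that $\sigma^2\psi$ increases, $\psi\le R/\sigma$, and $|\psi^{(l)}|\le(l+1)!\,\psi/\sigma^l$.

Define $\tau(R(\sigma))=\psi(\sigma)$, and $\tau=0$ on $(-\infty,0]$. For each $l\ge0$,

$$\tau^{(l)}(R(\sigma))=\Big(-\frac1\psi\frac d{d\sigma}\Big)^l\psi=O\big(\psi\,(\sigma\psi)^{-l}\big)\to0\qquad(\sigma\to\infty).$$

So $\tau$ is smooth at zero. A cutoff away from zero makes it smooth and bounded on $R$.

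Write $\vartheta_j=R(\sigma_j)$, with $\sigma_0\ge4K$ so large that the cutoff plays no role. Then

$$R(\sigma_j)-R(\sigma_j+4K)\ge4K\psi(2\sigma_j)\ge K\psi(\sigma_j),$$

so inductively $\vartheta_{j+1}>0$ and $\sigma_j\le\sigma_{j+1}\le\sigma_j+4K$. Take $\underline t_j=\psi(\sigma_0+4Kj)$, which is at least $(\sigma_0+4K)^{-2}\psi(j)$ for $j\ge1$. □

For small $\vartheta>0$ put $t=\tau(\vartheta)$. By *frame $\vartheta$* we mean the coordinates $X=(p,\xi)$ and the scaling

$$x=SX,\quad S=\begin{pmatrix}1&0\\\vartheta&t\end{pmatrix},\quad\hat f=\frac{f-\frac12(1+\vartheta)^2}t,\quad\hat g=\frac{S^Tg}t,\quad\hat B=\frac{S^TBS}t.$$

The Wolfe conditions and (2.3) are invariant under this change, while (2.1) becomes

$$\Big(\hat B+\frac\mu tS^TS\Big)\hat d=-\hat g.\tag{3.2}$$

Let $V(p,\xi)=\xi/p+\Phi(p)$.

**Lemma 3.2.** *At $X=(p_i+t\zeta,\xi)$ we have, as $\vartheta\downarrow0$ and uniformly for bounded $\zeta$ and $\xi$,*

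$$\hat f=V(p_i,\xi)+o(1),\qquad\hat g=\Big(4W'(p_i)^2\zeta-\frac\xi{p_i^2}+\Phi'(p_i),\ \lambda_i\Big)^T+o(1).\tag{3.3}$$

*Moreover, $1/2\le\|g\|\le2/\delta$ at these points when $\vartheta$ is small.*

**Proof.** In the frame, $u=vP(p)$ equals $\vartheta(1-W^2)+t\xi P$. We have $W=W'(p_i)t\zeta+O(t^2)$, $P(p_i)=1/p_i$ and $P'(p_i)=-1/p_i^2$. Thus

$$u=\vartheta+t\xi/p_i+o(t),\qquad\partial_pu=-t\xi/p_i^2+o(t),\qquad\partial_\xi u=t/p_i+o(t).$$

Since $\tau'(0)=0$, also $\tau'(u)=o(1)$ and $\tau(u)=t+o(t)$. Substitution in (3.1) gives (3.3). Finally, $g=tS^{-T}\hat g=(0,\lambda_i)^T+o(1)$. □

Because $W'(p_i)\ne0$, moving the end of a step by $O(t)$ gives the first component of $\hat g$ any desired bounded value. This is how the stepsizes steer the run.

### 3.2 Sweeps of four steps

A *pattern* consists of numbers $\gamma_0,q_0$, ratios $\rho_0,\dots,\rho_3$ and turns $e_1,\dots,e_4$. Starting from $m_0=0$, they define

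$$m_{i+1}=m_i+e_{i+1},\qquad q_{i+1}=q_i-p_{i+1}e_{i+1},\qquad\gamma_{i+1}=\rho_i\gamma_i+\lambda_{i+1}e_{i+1}.\tag{3.4}$$

The directions, points and gradients of the pattern are

$$\ell_i=(1,m_i)^T,\qquad X_i=(p_i,m_ip_i+q_i)^T,\qquad G_i=(\gamma_i-m_i\lambda_i,\lambda_i)^T.$$

Then $X_{i+1}-X_i=h_i\ell_i$, $G_i^T\ell_i=\gamma_i$ and $G_{i+1}^T\ell_i=\rho_i\gamma_i$.

We call the pattern *closed* if $\gamma_0=-1$, $\gamma_4=1$, $q_4=-q_0$, and

$$h_i\gamma_i<0,\quad|\rho_i|<c_2\quad(0\le i\le3),\qquad-m_4>\sum_{i=0}^3|h_i\gamma_i|.\tag{3.5}$$

The equation $q_4=-q_0$ just means that $q_0=q^*:=\frac12\sum_{i=1}^4p_ie_i$.

For a closed pattern, $V(X_0)-V(X_4)=-m_4$ for every even $\Phi$. The values $\Phi(p_0),\dots,\Phi(p_3)$ can be prescribed freely. By (3.5), we can and do choose $\Phi$ so that

$$V(X_i)-V(X_{i+1})>|h_i\gamma_i|\qquad(0\le i\le3).\tag{3.6}$$

We only use patterns in a compact neighborhood of the closed one on which (3.5) and (3.6) remain true.

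Let $\zeta_i$ be the value of $\zeta$ for which the limiting gradient in (3.3), with $\xi=m_ip_i+q_i$, equals $G_i$. An iterate is *in position* $(\gamma_0,q_0)$ in a frame if its coordinates are $(p_0+t\zeta_0,q_0)$ and its search line is $\xi=q_0$.

**Lemma 3.3.** *Suppose that five consecutive iterates have, in frame $\vartheta$, the coordinates*

$$\big(p_i+t(\zeta_i+o(1)),\ m_ip_i+q_i+o(1)\big),\qquad0\le i\le4,$$

*and that the last search line has slope $m_4+o(1)$. When $\vartheta$ and these errors are small enough, the four steps satisfy the strong Wolfe conditions. After reflection, the last iterate is in position $(-\gamma_4+o(1),-q_4+o(1))$ in a frame $\vartheta'$ with*

$$0<\vartheta-\vartheta'\le Kt,\qquad t'/t=1+o(1),$$

*where $t'=\tau(\vartheta')$ and $K$ depends only on the set of patterns.*

**Proof.** The scaled steps, gradients and values are $h_i\ell_i+o(1)$, $G_i+o(1)$ and $V(X_i)+o(1)$. So (3.5) and (3.6) give the strong Wolfe conditions.

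The last search line is $v=\vartheta'p+t(q_4+o(1))$, where $\vartheta'=\vartheta+t(m_4+o(1))$. Since $m_4<0$ and $\tau'(0)=0$, the claims on $\vartheta'$ and $t'$ follow. Reflection preserves the slope of this line. It changes the signs of the intercept and of the derivative of $f$ along $(1,\vartheta')$, which is $t(\gamma_4+o(1))$. Lemma 3.2 in the new frame gives the position. □

We call these four steps a *sweep*. Since $h_i\gamma_i<0$, a descent direction of slope $m_i+o(1)$ at the $i$th point leads towards $p_{i+1}$. All stepsizes chosen below are therefore positive.

We also need (2.3) in two dimensions. Let $s$ be parallel to $\ell=(1,m)^T$, and put $\ell^\perp=(-m,1)^T$. The first two terms of (2.3) annihilate $s$. Reading off their $(2,2)$ entries gives

$$B_+=\Lambda\,\ell^\perp(\ell^\perp)^T+\frac{yy^T}{s^Ty},\qquad\Lambda=(1-\phi)\frac{\det B}{\ell^TB\ell}+\phi\,z^TBz,\qquad z=\binom01-\frac{y^{(2)}}{s^Ty}\,s,\tag{3.7}$$

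where $y^{(2)}$ is the second component of $y$.

### 3.3 The counterexamples

**Theorem 3.4.** *Let $\phi=0$, and let $\mu_k$ be given by (1.3) with $\sum\epsilon_k<\infty$. There is a least squares problem in $R^2$ with two $C^\infty$ residuals, and a run of Algorithm 2.1 on it, for which Assumption A and the strong Wolfe conditions hold, while*

$$\|g_k\|\ge1/2\quad\text{and}\quad\lambda_{\min}(B_k)\ge\epsilon_k\qquad\text{for all }k.$$

**Proof.** *Patterns generated by BFGS.* Given $Z=(\gamma_0,q_0,\Lambda_0)$ with $\Lambda_0>0$, and the ratios $\rho_i$, let the unshifted BFGS method determine the turns. That is, with $Y_i=G_{i+1}-G_i$, put

$$\mathcal B_{i+1}=\Lambda_i\ell_i^\perp(\ell_i^\perp)^T+\frac{Y_iY_i^T}{h_i\ell_i^TY_i},$$

and for $i\ge1$ define $w_i$, $m_i$ and $\Lambda_i$ by

$$\operatorname{adj}(\mathcal B_i)G_i=w_i\ell_i,\qquad\Lambda_i=\frac{\det\mathcal B_i}{\ell_i^T\mathcal B_i\ell_i}.$$

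These matrices are positive definite as long as $w_i\ne0$, $h_i\gamma_i<0$ and $\rho_i<1$. Multiplying the first equation by $\ell_i^T\mathcal B_i$ shows that $w_i=\Lambda_i\gamma_i$. We put $w_0=\Lambda_0\gamma_0$ as well.

After a shear we may take $m_i=0$. Then $G_{i+1}=(\rho_i\gamma_i,\lambda_{i+1})^T$ and $Y_i=-((1-\rho_i)\gamma_i,\ h_i\lambda_i\lambda_{i+1})^T$. The two components of $\operatorname{adj}(\mathcal B_{i+1})G_{i+1}$ give

$$w_{i+1}=\rho_iw_i+\lambda_i\lambda_{i+1}\frac{\lambda_{i+1}-\rho_i\lambda_i}{1-\rho_i},\qquad e_{i+1}=-\frac{\gamma_i(\lambda_{i+1}-\rho_i\lambda_i)}{h_iw_{i+1}}.\tag{3.8}$$

*A closed pattern.* Take $(\rho_0,\rho_1,\rho_2,\rho_3)=(-c,-a,-b,0)$. For every $Z$, (3.4) and (3.8) give

$$w_4=\Lambda^*:=\frac1{\delta^2(1+\delta)},\qquad\gamma_4=\frac{1+\delta}{1+2\delta}\,\gamma_3.$$

In particular, $\gamma_4=1$ implies $\Lambda_4=\Lambda^*$.

Let $\gamma_0=-1$ and $\Lambda_0=\Lambda^*$. Put $\kappa=(1+c)/(2+c)$ and $E=\kappa(1+1/a)$. The quantities $\delta^2w_i$, $e_i$ and $\gamma_i$ are rational in $(\delta,a,b)$. For $a,b>0$ they are regular at $\delta=0$, where (3.4) and (3.8) give these values:

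| $i$ | $\delta^2w_i$ | $e_i$ | $\gamma_i$ |
|---|---|---|---|
| 1 | $c/\kappa$ | $0$ | $c$ |
| 2 | $-ac/\kappa$ | $-E$ | $-(ac+E)$ |
| 3 | $abc/\kappa$ | $0$ | $b(ac+E)$ |
| 4 | $1$ | $0$ | $b(ac+E)$ |

At $\delta=0$, the map $(a,b)\mapsto(\gamma_4,q_4-q_0)=(b(ac+E),E)$ has a nonsingular Jacobian. Take $a=c/4$, so that $E>2/c>4$. For small $\delta>0$, the implicit function theorem gives $b$ near $1/(ac+E)<c/2$ with $\gamma_4=1$, and the Jacobian stays nonsingular.

The signs of $h_0,\dots,h_3$ are $+,-,+,-$, so $h_i\gamma_i<0$. Also $-m_4\to E$ and $\sum|h_i\gamma_i|\to2$ as $\delta\to0$. Hence, for a small $\delta$ which we now fix, the pattern starting at $Z^*=(-1,q^*,\Lambda^*)$ is closed.

Apply the implicit function theorem again. On a compact neighborhood $U$ of $Z^*$ there are continuous functions $a(Z)$ and $b(Z)$ for which the pattern starting at $Z$ ends with

$$(-\gamma_4,-q_4,\Lambda_4)=Z^*.\tag{3.9}$$

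Shrink $U$ so that (3.5), (3.6) and $w_i\ne0$ hold throughout. Take $\tau$ from Lemma 3.1 for the sequence $\{\epsilon_j\}$.

*One sweep.* Say that an iterate has state $Z\in U$ if it is in position $(\gamma_0,q_0)$ and $\det\hat B/\hat B_{11}=\Lambda_0$. From such an iterate, take four steps that end at first coordinates $p_i+t\zeta_i$, $i=1,\dots,4$, using the pattern for $Z$. All errors below tend to zero, uniformly on $U$, as $\vartheta$ and the ratios $\mu_k/t$ tend to zero.

Suppose that the $i$th point, gradient, search line and coefficient $\Lambda_i$ agree with the pattern up to $o(1)$, as they do for $i=0$. Lemma 3.2 gives the same for the next point and gradient. By (3.7), the next matrix is $\mathcal B_{i+1}+o(1)$. By (3.2), the next search line, and hence the next coefficient, also agree with the pattern up to $o(1)$.

Thus Lemma 3.3 applies. The change of frame multiplies $\Lambda_4$ by $t'/t$, so by (3.9) the new state is $Z^*+o(1)$. Consequently there is $\bar\varepsilon>0$ such that, if $\vartheta\le\bar\varepsilon$ and the shifts of the sweep are at most $\bar\varepsilon t$, all four steps are strong Wolfe steps and the new state lies in $U$.

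*The whole run.* For the moment use the shifts $\mu_k/A$, where $A$ is a large constant. Fix a small $\vartheta_0$. In this frame, start at the end of the closed pattern, with the point $(p_4+t\zeta_4,m_4p_4+q_4)$ and the matrix $\mathcal B_4$. Count this as sweep $0$. As above, it produces a state in $U$.

Sweep $j$ computes directions only at indices $k\ge j$. By Lemmas 3.1 and 3.2, the ratio of any of its shifts to $t$ is at most $(2/\delta)^\beta\epsilon_j/(A\underline t_j)$. For large $A$ this is below $\bar\varepsilon$ for all $j$, so the run continues indefinitely with $\|g_k\|\ge1/2$. Moreover, $B_k^{-1}=S\hat B_k^{-1}S^T/t$ gives $\lambda_{\min}(B_k)\ge\underline t_j/C$, and hence $\lambda_{\min}(B_k)\ge\epsilon_k/A$ for large $A$.

Finally, replace $f(x)$, $x_k$ and $B_k$ by $f(Ax)/A$, $x_k/A$ and $AB_k$. The gradients and the Wolfe conditions are unchanged, and the shifts become $\mu_k$. □

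The proof uses only an upper bound on the shifts. It therefore also applies with $\mu_k=0$, which shows that Corollary 2.3(ii) is sharp too.

**Theorem 3.5.** *Let $0<\phi\le1$. Let $\mu_k$ be given either by (1.2) with $\int_1^\infty\sqrt{\omega(T)}\,dT/T<\infty$, or by (1.3). There is a least squares problem in $R^2$ with two $C^\infty$ residuals, and a run of Algorithm 2.1 on it, for which Assumption A and the strong Wolfe conditions hold, while $\|g_k\|\ge1/2$ for all $k$.*

**Proof.** In the case (1.3), put $\omega(T)=1/(1+T)$. Consider arguments with $1/2\le\|g_k\|\le2/\delta$ and $\|B_k\|$ large. There, in both cases, $\mu_k$ is continuous in $(B_k,g_k)$ and is at most $C\omega(\|B_k\|)\|B_k\|$. The sequence $\sqrt{\omega(2^j)}$ is nonincreasing and summable, and we take $\tau$ from Lemma 3.1 for it.

*A closed pattern.* Choose

$$\gamma_0=-1,\qquad(\rho_0,\dots,\rho_3)=(-c,0,0,0),\qquad(e_1,\dots,e_4)=(0,-4,1,-\delta),$$

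and $q_0=q^*$. Then $(\gamma_1,\dots,\gamma_4)=(c,-4\lambda_2,\lambda_3,1)$ and $-m_4=3+\delta$, while $\sum|h_i\gamma_i|\to2$ as $\delta\to0$. So the pattern is closed for small $\delta$.

Put $e_0=-\delta$ and

$$\chi_i=1+\frac{e_i(\lambda_{i+1}-\lambda_i)}{(1-\rho_i)\gamma_i}\qquad(0\le i\le3).$$

These four numbers are $(c+\delta)/(1+c)$, $1$, $\lambda_3/\lambda_2$ and $\lambda_4/\lambda_3$. Their product has modulus $(c+\delta)(1-\delta^2)/((1+c)\delta)$. Fix $\delta$ so small that also

$$\phi^4(\chi_0\chi_1\chi_2\chi_3)^2>3.\tag{3.10}$$

Let $U$ be a small compact neighborhood of $Z^*=(-1,q^*,-\delta)$. For $Z=(\gamma_0,q_0,e_0)\in U$, keep the ratios and $e_1,e_3,e_4$, and adjust $e_2$ so that $q_4=-q^*$. Then $(-\gamma_4,-q_4,e_4)=Z^*$, and (3.5), (3.6) and (3.10) persist.

*One sweep.* Suppose that an iterate is in position $(\gamma_0,q_0)$ and that

$$\hat B\succeq\Lambda_{-1}(e_0,1)^T(e_0,1),\qquad(\gamma_0,q_0,e_0)\in U.\tag{3.11}$$

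Assume inductively that the $i$th point and search line follow the pattern up to $o(1)$. Let $\ell=(1,m)^T$ be parallel to the actual line. Consider trial points on it with first coordinate $p_{i+1}+t\zeta$, where $\zeta$ ranges over an interval of small fixed length centered at $\zeta_{i+1}$. For these points the scaled vectors $s,y$ are bounded, and $s^Ty$ is bounded below by a positive constant.

Let $\Lambda_i$ be the coefficient in (3.7) for a trial point. The current matrix dominates the rank-one term with coefficient $\Lambda_{i-1}$. Hence

$$\Lambda_i\ge\phi\,z^T\hat Bz\ge\phi\,\Lambda_{i-1}\Big(1-\frac{h_ie_iy^{(2)}}{s^Ty}+o(1)\Big)^2.\tag{3.12}$$

The bracket is $\chi_i+o(1)$ when $\zeta=\zeta_{i+1}+o(1)$, and it stays away from zero on the whole interval. Thus all trial coefficients in the sweep are at least $c_0\Lambda_{-1}$, for a constant $c_0\in(0,1]$. From now on, errors tend to zero uniformly on $U$ as

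$$\vartheta\to0,\qquad\Lambda_{-1}\to\infty,\qquad\omega(c_0\Lambda_{-1})/t^2\to0.\tag{3.13}$$

The unscaled trial matrix $B_+=tS^{-T}\hat B_+S^{-1}$ satisfies $\Lambda_i/t\le\|B_+\|\le C\Lambda_i/t$. Its shift therefore obeys $\mu/(t\Lambda_i)\le C\omega(c_0\Lambda_{-1})/t^2$. It follows that

$$H(\zeta):=\Lambda_i^{-1}\Big(\hat B_++\frac\mu tS^TS\Big)=\ell^\perp(\ell^\perp)^T+o(1).$$

For $i=0$, choose $\zeta=\zeta_1$. Then $\operatorname{adj}(H)\hat g_+=\rho_0\gamma_0\ell+o(1)$ with $\rho_0\gamma_0\ne0$. So the next search line has slope $m+o(1)$, in agreement with $e_1=0$.

For $i=1,2,3$, put $\ell'=(1,m+e_{i+1})^T$. Since $\rho_i=0$, Lemma 3.2 gives

$$\det\big[\hat g_+,\,H(\zeta)\ell'\big]=e_{i+1}\hat g_+^T\ell+o(1)=4e_{i+1}W'(p_{i+1})^2(\zeta-\zeta_{i+1})+o(1).$$

The left side is continuous in $\zeta$, and $e_{i+1}\ne0$. It therefore vanishes at some $\zeta=\zeta_{i+1}+o(1)$, which we choose. The next search direction is then parallel to $\ell'$.

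This completes the induction, and Lemma 3.3 applies. The change of frame multiplies $\Lambda_3$ by $t'/t$ and $e_4$ by $t/t'$. Hence (3.11) holds again, with state $Z^*+o(1)$. By (3.10) and (3.12), its new coefficient is at least $2\Lambda_{-1}$ once the errors are small.

*The whole run.* Fix a small $\vartheta_0$ and then a large integer $J$. In frame $\vartheta_0$ take

$$\hat B_0=c_0^{-1}2^{J+2}\,\ell_3^\perp(\ell_3^\perp)^T+I.$$

Choose $x_0$ near $X_4$, on the line through $X_3$ and $X_4$, by the determinant argument above. Count this as sweep $0$.

Inductively, sweep $j\ge1$ begins with $c_0\Lambda_{-1}\ge2^{J+j}$ and $t\ge\underline t_j$. Since $\omega$ decreases to zero and $\omega(2^j)/\underline t_j^2\to0$,

$$\sup_j\omega(2^{J+j})/\underline t_j^2\to0\qquad(J\to\infty).$$

So the requirements (3.13) are met in all sweeps at once. The run continues indefinitely, and $\|g_k\|\ge1/2$ by Lemma 3.2. □

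**Remark 3.1.** If the sequence in Lemma 3.1 is $O(j^{-a})$ with $a>1$, the residuals can be polynomials. Take $\tau(\vartheta)=\vartheta^N$ with an integer $N\ge2$ such that $N/(N-1)<a$. Then $\vartheta_{j+1}^{1-N}\le\vartheta_j^{1-N}+2KN$, so $\underline t_j$ can be taken of order $(j+1)^{-N/(N-1)}$. Adding a constant to $\Phi$, so that $\Phi\ge1$ on $\{W^2\le1/2\}$, keeps the level set bounded.

## 4 Application to nonlinear least squares

Let $f=\frac12\|r\|^2$ with $r:R^n\to R^m$, and let $J_k$ be the Jacobian of $r$ at $x_k$. A factorized method uses $B_k=F_k^TF_k$, where $F_0\in R^{m\times n}$ is arbitrary. For $\sigma_k\in[0,1]$, put

$$\bar F_k=J_{k+1}+\sigma_k^2(F_k-J_k),\qquad z_k=\sigma_k(J_{k+1}-J_k)^Tr(x_{k+1})+J_{k+1}^TJ_{k+1}s_k.$$

The factorized BFGS update is

$$F_{k+1}=(I-u_ku_k^T)\bar F_k+\frac{u_kz_k^T}{\sqrt{s_k^Tz_k}},\qquad u_k=\frac{\bar F_ks_k}{\|\bar F_ks_k\|}.\tag{4.1}$$

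The choice $\sigma_k=1$ is due to Yabe and Takahashi [18], and $\sigma_k=\|r(x_{k+1})\|/\|r(x_k)\|$ to Zhang, Chen and Deng [20]. Both are used in [21].

Some curvature test is needed for (4.1) to be defined. We fix any $\eta>0$ and apply (4.1) when $\bar F_ks_k\ne0$ and $s_k^Tz_k\ge\eta\Delta_k$. Otherwise we set $F_{k+1}=\bar F_k$. With this test, both the safeguard and the extrapolating line search of [21] can be removed.

**Theorem 4.1.** *Let $r\in C^2(R^n,R^m)$ and let $\Omega$ be bounded. Update $F_k$ as above, and compute $d_k$ from (2.1) with $\mu_k=\epsilon\|g_k\|^\beta$, where $\epsilon>0$ and $\beta\ge0$. Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies the first inequality in (2.2). Then every infinite run has $\liminf\|g_k\|=0$.*

**Proof.** Assume that $\|g_k\|\ge\varepsilon>0$. Then $\mu_k$ lies in a compact subinterval of $(0,\infty)$. We still have $\sum\Delta_k<\infty$ and (2.5). Put $T_k=\max\{\|F_k\|^2,\,1+\sup_j\|J_j\|^2\}$. By (2.5), $\|s_k\|\le C\Delta_k\sqrt{T_k}$.

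The Jacobian is bounded and Lipschitz on $\Omega$, so $\|z_k\|\le C\|s_k\|$. The matrix $\bar F_k$ is a convex combination of $J_{k+1}$ and $F_k+J_{k+1}-J_k$. Therefore

$$\|\bar F_k\|\le\sqrt{T_k}+C\|s_k\|\le(1+C\Delta_k)\sqrt{T_k}.$$

When (4.1) is applied, it increases the squared norm by at most

$$\|z_k\|^2/s_k^Tz_k\le C\|s_k\|^2/\Delta_k\le C\Delta_kT_k.$$

Hence $T_{k+1}\le(1+C\Delta_k)T_k$, and $\{T_k\}$ is bounded.

It follows that $\{d_k\}$ is bounded and that $-g_k^Td_k$ is bounded away from zero. Since $f\in C^2$, the backtracking stepsizes are bounded away from zero as well. This contradicts $\Delta_k\to0$. □

## Conclusions

Under Assumption A and the Wolfe conditions, we have found the exact convergence threshold for BFGS with rule (1.3), and for the rest of the convex Broyden class with rule (1.2). BFGS needs only nonsummable shifts, whereas the other members need nearly the full safeguard of [21]. Under a curvature test, factorized BFGS methods need no safeguard either. We have not studied rates of convergence or numerical performance. Whether a specific line search, such as one that tries the unit step first, permits smaller shifts remains open.
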